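\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
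\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\epsb}{\varepsilon_{\mathrm{bias}}}
\newcommand{\epsap}{\varepsilon_{\mathrm{app}}}
\newcommand{\pex}{\pi^{\mathrm{ex}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Primal-Dual Natural Policy Gradient without Concavity:\\ Optimal Worst-Case and Smoothed Rates for Constrained Multi-Objective Average-Reward RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained multi-objective reinforcement learning (RL), an agent maximizes a utility $f(J^\pi)$ of its vector of long-run average signals, subject to $g(J^\pi)\ge0$. For parametrized policies and \emph{concave} $f$ and $g$, Naskar, Ganesh and Aggarwal bound the optimality gap and the constraint violation by $\tO(1/\sqrt T)$ plus a policy error and a critic error. We remove the concavity hypothesis on both functions, as well as the critic error. Suppose that $f$ and $g$ are smooth and fail to be concave in at most $p$ directions. Up to the policy error, our algorithm converges to the global optimum at rate $\tO(T^{-2/(p+4)})$. The same algorithm attains $\tO(1/\sqrt T)$ for almost every linear perturbation of $f$, and $\tO(\sigma^{-p/4}/\sqrt T)$ on average over perturbations of size $\sigma$. A lower bound with two states and log-linear policies shows that the exponents $2/(p+4)$ and $p/4$ are both optimal. The algorithm follows a single trajectory, and its guarantees hold with high probability for the average over all of its iterates.
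\end{abstract}

\section{Introduction}

A controller that runs indefinitely is usually judged by several long-run averages, combined through a utility $f$ and a constraint function $g$. Many common choices are not concave. A mean--variance criterion is a convex function of the first two moments of the reward \cite{filar}. Energy efficiency is a ratio of two averages, and the satisfaction of a user who needs a minimum rate is S-shaped in throughput.

The global theory of policy gradient methods does not cover these criteria. For linear $f$ and $g$, Xu et al.\ \cite{xu} proved a rate of $\tO(1/\sqrt T)$ for a primal-dual natural actor-critic. Naskar, Ganesh and Aggarwal \cite[Theorem 1]{source} extended this to smooth concave $f$ and $g$, with the bound
\begin{equation}\label{e:old}
\tO\big(1/\sqrt T+\sqrt{\epsb}+\sqrt{\epsap}\big)
\end{equation}
on both gap and violation. Here $\epsb$ is the error of the policy class and $\epsap$ is that of the critic. Concavity lets the analysis bound the gap by its linearization, and it supplies strong duality. Without it, even exact gradients can lead to a poor local maximum, and the Lagrangian can have a duality gap.

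\begin{table}[t]
\centering\small
\begin{tabular}{llccl}
\toprule
\textbf{Work}&\textbf{Scalarization}&\textbf{Constr.}&\textbf{Critic error}&\textbf{Rate}\\
\midrule
\cite{xu,neural}&linear&yes&yes&$\tO(T^{-1/2})$\\
\cite{explore}&linear&no&no&$\tO(T^{-1/2})$\\
\cite{source}&smooth, concave&yes&yes&$\tO(T^{-1/2})$\\
\midrule
Theorem~\ref{t:main}&smooth, concave&yes&no&$\tO(T^{-1/2})$\\
Theorem~\ref{t:main}&smooth, almost every tilt&yes&no&$\tO(T^{-1/2})$\\
Theorems~\ref{t:main}, \ref{t:lower}&smooth, random tilt of size $\sigma$&yes&no&$\tilde\Theta(\sigma^{-p/4}T^{-1/2})$\\
Theorems~\ref{t:main}, \ref{t:lower}&smooth, worst case&yes&no&$\tilde\Theta(T^{-2/(p+4)})$\\
\bottomrule
\end{tabular}
\caption{Global rates for average-reward RL with parametrized policies, up to the policy error. A tilt is a linear perturbation of $f$, and $p$ is the number of non-concave directions (Definition~\ref{d:rank}).}
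\label{tab}
\end{table}

We write the non-concave Lagrangian as the upper envelope of concave Lagrangians indexed by a point of $\bR^p$, and interleave primal-dual runs on members of this family. Our contributions are as follows (see Table~\ref{tab}).
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Global convergence without concavity.} Theorem~\ref{t:main} bounds the gap and the violation for smooth $f$ and $g$, in the metric used in \cite{source}. For concave functions it gives \eqref{e:old} without $\sqrt{\epsap}$, without any assumption on a critic, and without resets.
\item \textbf{The rate $\tO(1/\sqrt T)$ is generic.} It survives the loss of concavity for almost every linear perturbation of $f$. The bound averaged over perturbations has no explicit dependence on the number of states, actions or local maxima.
\item \textbf{Matching lower bounds.} Theorem~\ref{t:lower} shows that the worst-case rate and the dependence on the size of the perturbation are optimal up to logarithms.
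\end{itemize}

\section{Related works}

\paragraph{Average-Reward RL with Parametrized Policies.}
Natural policy gradient (NPG) analyses rest on the potential argument of Agarwal et al.\ \cite{akl}, and so does ours. The constrained result of \cite{xu} has been extended to neural critics in \cite{neural}. Naskar et al.\ \cite{explore} recently showed that Fisher non-degeneracy and a transferred-error bound, if imposed on all of $\bR^d$, already make every policy $\sqrt{\epsb}$-optimal. They avoid this by drawing the regression actions from an exploratory policy and bounding only the signed mean of the residual. This gives a critic-free $\tO(1/\sqrt T)$ rate for one unconstrained reward. We adopt their form of the assumptions, which includes the standard form.

\paragraph{Concave Scalarization.}
Policy gradient methods for concave utilities were analyzed in \cite{bai}. Multi-level Monte Carlo (MLMC) \cite{bg,dl} was used to control the bias caused by a nonlinear utility in \cite{barrier} for discounted problems, and in \cite{source} for constrained average-reward problems. The latter is the closest work to ours, and our inner iteration is a modification of theirs. We know of no earlier global rate for general smooth non-concave $f$ and $g$ with parametrized policies.

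\paragraph{Global Optimization and Smoothed Analysis.}
Discretizing only the directions of unfavorable curvature is Vavasis's approach to indefinite quadratic programs \cite{vavasis}. Xia and Ma \cite{xia} search over an auxiliary mean to solve mean--variance problems in known MDPs. Our outer loop and our count of near-optimal cells follow optimistic tree search \cite{ksu,hoo}. In our setting, evaluating a cell is itself a learning problem, whose guarantee refers to a single comparator policy. Random perturbations are known to help in low-rank non-convex problems \cite{kn}, and generic linear perturbations are known to give well-behaved optima \cite{dil}. Our quantitative count uses a rescaled form of Minty's parametrization of monotone maps \cite{minty}. The nearly orthogonal features in our lower bound are borrowed from \cite{du,lsw}.

\section{Problem setup}

Consider an MDP with finite state and action spaces $\cS$ and $\cA$. We collect its $M$ rewards and $N$ costs in one signal $x(s,a)\in\cX$, where $\cX\subset\bR^{M+N}$ is a known compact convex set with $\|x\|\le R$ on $\cX$. Norms are Euclidean. The learner sees one trajectory and cannot reset it.

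\begin{assump}[Ergodicity]\label{a:erg}
Each stationary policy induces an irreducible aperiodic chain on $\cS$.
\end{assump}

Write $d^\pi$ and $\nu^\pi$ for the stationary laws of the state and of the state-action pair, and let $J^\pi:=\bE_{\nu^\pi}[x(s,a)]$. The set $\cK$ of all $J^\pi$ is compact and convex (Lemma~\ref{l:facts}). For a class of positive policies $\{\pi_\theta\}_{\theta\in\bR^d}$ we write $J^\theta$ and $d^\theta$, and we let $P_\theta$ be the state kernel.

\begin{definition}[Mixing time]
$\tmix$ is the least $t\ge1$ with $\|P_\theta^t(s,\cdot)-d^\theta\|_{\mathrm{TV}}\le1/4$ for all $s$ and $\theta$.
\end{definition}

Given $f,g:\cX\to\bR$, the target is
\begin{equation}\label{e:goal}
f^*:=\max\{f(x):x\in\cK,\ g(x)\ge0\}.
\end{equation}
We assume that this problem is feasible. Fix an optimal stationary policy $\pi^*$, and write $J^*$, $d^*$, $\nu^*$ for its quantities.

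\begin{assump}[Smoothness]\label{a:smooth}
$f$ and $g$ have Lipschitz gradients on $\cX$.
\end{assump}

\begin{assump}[Exact penalty]\label{a:pen}
A number $\Lambda>0$ is known such that $f(x)-\frac\Lambda2[-g(x)]_+\le f^*$ for all $x\in\cK$.
\end{assump}

\begin{remark}
Assumption~\ref{a:pen} takes the place of Slater's condition, $g(\bar x)\ge\delta$ for some $\bar x\in\cK$. For concave $f$ and $g$, Slater's condition gives an optimal multiplier of at most $(\max f-\min f)/\delta$. When $f$ is normalized to a unit range, we may therefore take $\Lambda=2/\delta$, the dual radius in \cite{source}. For an arbitrary $C_f$-Lipschitz $f$, the choice $\Lambda=2\kappa C_f$ works whenever each $x\in\cK$ is within $\kappa[-g(x)]_+$ of the feasible set. If $g$ is concave and Slater's condition holds, moving towards $\bar x$ shows that $\kappa=2R/\delta$ is valid.
\end{remark}

Let $\cL(x,\lambda):=f(x)+\lambda g(x)$.

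\begin{definition}[Non-concave directions]\label{d:rank}
The pair $(f,g)$ has at most $p$ non-concave directions if, for some $B\in\bR^{p\times(M+N)}$, the function $\cL(x,\lambda)-\frac12\|Bx\|^2$ is concave in $x\in\cX$ for every $\lambda\in[0,\Lambda]$.
\end{definition}

\begin{remark}
This is no restriction: by Assumption~\ref{a:smooth}, a large multiple of the identity works, with $p=M+N$. Concave problems have $p=0$. Mean--variance objectives and variance constraints on one reward have $p=1$. The matrix $B$ depends only on the known $f,g,\Lambda$. We fix it, together with a cube $\cZ=[-Z,Z]^p\supseteq B\cX$, where $Z\ge1$. For $p=0$ the cube is a single point.
\end{remark}

\paragraph{Anchored Lagrangians:}
For an \emph{anchor} $z\in\cZ$, let
\begin{equation}
\cL_z(x,\lambda):=\cL(x,\lambda)-\tfrac12\|Bx-z\|^2,\qquad
V(z):=\max_{x\in\cK}\min_{\lambda\in[0,\Lambda]}\cL_z(x,\lambda).
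\end{equation}
Each $\cL_z(\cdot,\lambda)$ is concave and lies below $\cL(\cdot,\lambda)$. With $z^*:=BJ^*$, feasibility of $J^*$ and Assumption~\ref{a:pen} give
\begin{equation}\label{e:V}
f^*-\tfrac12\|z-z^*\|^2\le V(z)\le f^*.
\end{equation}

\paragraph{Natural Policy Gradient:}
Let $\psi_\theta(s,a):=\nabla_\theta\ln\pi_\theta(a|s)$. The advantage of $\pi_\theta$ for the scalar reward $\ip ux$ is
\[
A^\theta_u(s,a):=\sum_{t\ge0}\Big(\bE_{\pi_\theta}[\ip u{x_t}\mid s_0=s,a_0=a]-\bE_{\pi_\theta}[\ip u{x_t}\mid s_0=s]\Big),\qquad x_t:=x(s_t,a_t).
\]
The learner chooses exploratory policies $\pex_\theta$, as in \cite{explore}. With expectations over $s\sim d^\theta$ and $a\sim\pex_\theta(\cdot|s)$, put
\begin{equation}
\Sigma_\theta:=\bE[\psi_\theta\psi_\theta^\top],\qquad w^\theta_u:=\Sigma_\theta^\dagger\,\bE[\psi_\theta A^\theta_u].
\end{equation}
The vector $w_u^\theta$ is linear in $u$. If $\pex_\theta=\pi_\theta$ and $u=\nabla_x\cL(J^\theta,\lambda)$, then $\Sigma_\theta$ is the Fisher matrix and $w^\theta_u$ is the NPG direction of \cite{source}.

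\section{Algorithm}

The algorithm performs $T$ primal-dual iterations and has three positive integer parameters: a rollout length $H$, a regression length $m$, and a confidence parameter $\Gamma$. Pseudocode is in Appendix~\ref{app:code}.

\paragraph{Outer Search:}
The \emph{cells of level $j$} are the $2^{pj}$ dyadic subcubes of $\cZ$ of side $2Z2^{-j}$. Set
\begin{equation}\label{e:scales}
\varepsilon_j:=(p+1)Z^24^{-j},\qquad K_j:=\Gamma^216^j,\qquad \Delta_j:=\Gamma\sqrt{K_j}=4^{-j}K_j .
\end{equation}
Every point of a level-$j$ cell is within $\sqrt{\varepsilon_j}$ of its center. At the start only $\cZ$ is active. Each active cell owns a primal-dual run, anchored at its center $z$ and started from a fixed $\theta_0$ and $\lambda_0=0$. Iteration $k$ of this run produces estimates $\hat f_k$ of $\cL_z(J^{\theta_k},0)$ and $\hat g_k$ of $g(J^{\theta_k})$. After $n$ iterations, a level-$j$ cell has the index
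\begin{equation}\label{e:index}
U:=\frac{\hat S_n+2\Delta_j}{n}+\frac{\varepsilon_j}2,\qquad
\hat S_n:=\min_{\lambda\in\{0,\Lambda\}}\sum_{k<n}(\hat f_k+\lambda\hat g_k),
\end{equation}
with $U=\infty$ for $n=0$. In each round, an active cell of largest index makes one iteration. A level-$j$ cell that has made $K_j$ iterations is \emph{complete}, and is replaced by its $2^p$ children.

\paragraph{Primal-Dual Iteration:}
Let $K=K_j$ and $\omega:=2RH\sqrt m/G_1$, where $G_1$ bounds the score. The run first applies the MLMC estimator below, with policy $\pi_{\theta_k}$ and block length $h=H$, to
\begin{equation}\label{e:phi}
\varphi(x)=\big(\nabla_x\cL_z(x,\lambda_k),\ \cL_z(x,0),\ g(x)\big).
\end{equation}
Call the result $(\hat u_k,\hat f_k,\hat g_k)$. It then obtains $w_k$ from the NPG estimator with $u=\hat u_k$, and sets
\begin{equation}\label{e:update}
\theta_{k+1}=\theta_k+\alpha w_k,\qquad \lambda_{k+1}=\Pi_{[0,\Lambda]}(\lambda_k-\beta\hat g_k),\qquad \alpha=\frac1{\omega\sqrt K},\quad\beta=\frac1{\sqrt K}.
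\end{equation}

\paragraph{MLMC-Based Estimation:}
Draw $Q$ with $\bP(Q=q)=2^{-q}$ for $q\ge1$. Follow $\pi_\theta$ for $h2^Q$ steps if $2^Q\le K$, and for $h$ steps otherwise. Let $\bar x_i$ be the mean of the first $hi$ signals, and form
\begin{equation}\label{e:mlmc}
X:=\varphi(\bar x_1)+\one\{2^Q\le K\}\,2^Q\big(\varphi(\bar x_{2^Q})-\varphi(\bar x_{2^{Q-1}})\big).
\end{equation}
Return the projection $\hat\varphi$ of $X$ onto the ball of radius $\sqrt K$. The projection is what gives high-probability bounds.

\paragraph{NPG Estimation:}
Start from $w=0$ and repeat the following $m$ times. Follow $\pi_\theta$ for $H$ steps, and call the state reached $s$. Draw $a\sim\pex_\theta(\cdot|s)$ and a fair sign $\varsigma$. Take $H$ more steps under $\pi_\theta$, except that the first action is $a$ when $\varsigma=1$. Let $Y$ be $2\varsigma$ times the sum of $\ip u{x_t}$ over these $H$ steps, and update
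\begin{equation}\label{e:sgd}
w\leftarrow w-G_1^{-2}\,\psi_\theta(s,a)\big(\psi_\theta(s,a)^\top w-Y\big).
\end{equation}

\section{Main results}

We make three assumptions on the policy class.

\begin{assump}\label{a:score}
For all $(s,a)$, the map $\theta\mapsto\psi_\theta(s,a)$ is bounded in norm by $G_1\ge1$ and is $G_2$-Lipschitz.
\end{assump}

\begin{assump}\label{a:cond}
For some $\mu\in(0,1]$ and all $\theta$, every nonzero eigenvalue of $\Sigma_\theta$ is at least $\mu$.
\end{assump}

\begin{assump}\label{a:bias}
For all $\theta$, $z\in\cZ$ and $\lambda\in[0,\Lambda]$, the vector $u=\nabla_x\cL_z(J^\theta,\lambda)$ satisfies
\[
\bE_{\nu^*}\big[A^\theta_u-\psi_\theta^\top w^\theta_u\big]\le\sqrt{\epsb}.
\]
\end{assump}

\begin{remark}[\textbf{Policy class}]
Take $p=0$ and $\pex_\theta=\pi_\theta$. Then Assumption~\ref{a:cond} follows from Fisher non-degeneracy. Assumption~\ref{a:bias} follows from $\bE_{\nu^*}(A^\theta_u-\psi_\theta^\top w^\theta_u)^2\le\epsb$, which is the condition stated in \cite{xu} and used in the proof of \cite[Lemma 1]{source}. For $p>0$, we need it for the gradients of the anchored Lagrangians, still under the single law $\nu^*$. The assumptions do not make the problem trivial: tabular softmax with uniform $\pex_\theta$ satisfies them for all $f$ and $g$, with $\epsb=0$ and $\mu=\inf_{\theta,s}d^\theta(s)/|\cA|$. Our proofs use them only on a convex set that contains the iterates.
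\end{remark}

Let $\Phi(\theta):=\bE_{s\sim d^*}\KL(\pi^*(\cdot|s)\|\pi_\theta(\cdot|s))$. The letters $C$ and $C_0$ denote constants, at least $1$, that are polynomial in $R$, $Z$, $p$, $\|B\|$, $\Lambda$, $G_1$, $G_2$, $\Phi(\theta_0)$, and in bounds on the values, gradients and smoothness of $f$ and $g$. They do not involve $T$, $\tmix$ or $\mu$. With $\ell:=\log_2T$, call $(H,m,\Gamma)$ \emph{admissible} if
\begin{equation}\label{e:adm}
H\ge3\tmix\ell,\qquad m\ge G_1^2\ell/\mu,\qquad C_0H\sqrt m\,\ell^2\le\Gamma\le\sqrt T .
\end{equation}
The difficulty of an instance is measured by its near-optimal cells:
\begin{equation}
\cN_j:=\#\{\text{centers }z\text{ of level }j:\ V(z)\ge f^*-6\varepsilon_j\},\qquad
\cR(y):=\sum_{j\ge0}\min\{4^{-j},\,4^j\cN_j\,y\}.
\end{equation}
By \eqref{e:V}, $1\le\cN_j\le2^{pj}$. The algorithm knows neither $\cN_j$ nor $\epsb$.

\begin{theorem}[\textbf{Global convergence and constraint violation}]\label{t:main}
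There is a constant $C_0$ for which the following holds. Let Assumptions~\ref{a:erg}--\ref{a:bias} hold, let $T\ge2$, and let $(H,m,\Gamma)$ be admissible. Let $\theta^{(t)}$ be the parameter used in round $t$. The algorithm takes $\cO(HmT)$ transitions in expectation, and with probability at least $1-1/T$,
\begin{equation}\label{e:main}
f^*-\frac1T\sum_{t=1}^Tf\big(J^{\theta^{(t)}}\big)\le\cE,\qquad
-\frac1T\sum_{t=1}^Tg\big(J^{\theta^{(t)}}\big)\le\frac{2\cE}\Lambda,
\end{equation}
where $\cE:=25\cdot2^p\big(\sqrt{\epsb}+\varepsilon_0\,\cR(\Gamma^2/T)\big)$. Moreover:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \emph{Every instance.} $\cR(\Gamma^2/T)\le3(\Gamma^2/T)^{2/(p+4)}$. For concave $f$ and $g$, this is $3\Gamma/\sqrt T$.
\item \emph{Random tilt.} Let $0<\sigma\le Z$, and suppose that the assumptions hold, with common constants, for every utility $f_\xi(x):=f(x)+\ip\xi{Bx}$ with $\xi\in[-\sigma,\sigma]^p$. Let $\cR_\xi$ be the function $\cR$ of the problem $(f_\xi,g)$. For uniformly distributed $\xi$,
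\[
\bE_\xi\,\cR_\xi(\Gamma^2/T)\le3\Big(\frac{576(p+1)Z}\sigma\Big)^{p/4}\frac\Gamma{\sqrt T}.
\]
\item \emph{Almost every tilt.} In the setting of (b), for almost every $\xi$ there is $c(\xi)<\infty$ such that $\cR_\xi(\Gamma^2/T)\le c(\xi)\,\Gamma\ell/\sqrt T$ for all $T\ge2$ and $\Gamma\ge1$.
\end{enumerate}
\end{theorem}

\begin{remark}[\textbf{Comparison with the concave theorem}]
The choice $H=m=\lceil\ell^2\rceil$, $\Gamma=\lceil\ell^6\rceil$ involves neither $\tmix$ nor $\mu$, costs $\tO(T)$ transitions, and is admissible for all large $T$. The bounds also hold in expectation after adding $C/T$. Thus the case $p=0$ gives \eqref{e:old} without $\sqrt{\epsap}$, and (c) extends that rate to non-concave problems. In (b) and (c), the gap is that of the tilted problem.
\end{remark}

\begin{remark}[\textbf{Unknown mixing time}]
For the choice just given, the threshold on $T$ is exponential in $\tmix$, $1/\mu$ and $C_0$. The analysis in \cite{source} also needs an inner loop that is long relative to $\tmix$, through the step-size condition of its Lemma 2. The next result removes the threshold when the learner may return a selected run instead of all its iterates.
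\end{remark}

\begin{corollary}[\textbf{No tuning}]\label{c:free}
Let Assumptions~\ref{a:erg}--\ref{a:bias} hold and let $\bar T\ge2$. Without knowing $\tmix$, $\mu$, $C_0$ or $\epsb$, one can use $\tO(\bar T)$ expected transitions to return a list of policies whose expected average gap is at most
\[
\cE':=25\cdot2^p\big(\sqrt{\epsb}+C\,\cR(y)\big)+\tO\big(\tmix/\sqrt{\bar T}\big),\qquad y=\tO\big(\tmix^3\mu^{-2}/\bar T\big),
\]
and whose expected average violation is at most $2\cE'/\Lambda$.
\end{corollary}

\begin{theorem}[\textbf{Lower bound}]\label{t:lower}
Fix $p\ge1$ and $\eta\in(0,1]$. There are $c,\sigma_0>0$ such that, whenever $T^{-2/(p+4)}\le\sigma\le\sigma_0$, there exist a quadratic $f$ with $p$ non-concave directions, a log-linear policy class, a fixed exploratory policy, a number $\epsb$, and two-state MDPs $\cM_1,\dots,\cM_n$ with the following properties. Take $g\equiv1$ and any $\xi\in[-\sigma,\sigma]^p$.
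\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Assumptions~\ref{a:erg}--\ref{a:bias} hold for $(f_\xi,g)$ in each $\cM_j$, and $\epsb$ bounds even the mean squared residual in Assumption~\ref{a:bias}. We have $\tmix=1$, the quantities $d$, $1/\mu$ and $\Phi(\theta_0)$ are $\cO(\log T)$, and the other constants are $\cO(1)$.
\item Consider any algorithm that uses at most $T$ transitions in expectation on every MDP and returns a finite list of stationary policies. When $j$ is uniform, the expected average gap of this list for $f_\xi$ in $\cM_j$ is at least
\[
\max\big\{c\,\sigma^{-p/4}T^{-1/2},\ \sqrt{\epsb}/\eta\big\}.
\]
\end{enumerate}
The numbers $c$, $\sigma_0$ and the implied constants depend only on $p$ and $\eta$.
\end{theorem}

\begin{remark}[\textbf{Optimal rates}]
Suppose that an algorithm guarantees a gap of $C_p\sqrt{\epsb}+r$, where $C_p\ge1$ depends only on $p$. Taking $\eta=1/(2C_p)$ forces $r\ge\frac c2\sigma^{-p/4}T^{-1/2}$, which matches (b). Taking also $\sigma=T^{-2/(p+4)}$ and $\xi=0$ forces $r\ge\frac c2T^{-2/(p+4)}$, which matches (a). On these instances, $H$, $m$ and $\Gamma$ can be chosen polylogarithmic in $T$.
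\end{remark}

\section{Proof outline for Theorem~\ref{t:main}}

The proof has four steps, with details in the appendix.
\begin{enumerate}[itemsep=0pt]
\item Control both estimators from an arbitrary starting state, so that runs can be interleaved.
\item Bound the deficit of one anchored run, uniformly over time.
\item Sum the deficits over the search tree.
\item Count the near-optimal cells under a random tilt.
\end{enumerate}

\paragraph{Step 1. Estimator analysis:}

\begin{lemma}[\textbf{MLMC error}]\label{l:mlmc}
For $\varphi$ as in \eqref{e:phi}, any $h,K\ge1$ and any starting state, put $v:=C(1+\tmix/h)\log_2(2K)$. Then
\[
\|\hat\varphi\|\le\sqrt K,\qquad \bE\|\hat\varphi\|^2\le v,\qquad\|\bE\hat\varphi-\varphi(J^\theta)\|\le v/\sqrt K.
\]
\end{lemma}

\begin{lemma}[\textbf{NPG error}]\label{l:npg}
Under \eqref{e:adm}, from any starting state, the output $w$ of the NPG estimator satisfies
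\[
\|w\|\le\omega\|u\|\ \text{ surely},\qquad\|w^\theta_u\|\le5\omega\|u\|,\qquad\|\bE w-w_u^\theta\|\le13\,\omega\|u\|/T.
\]
\end{lemma}

\paragraph{Step 2. Analysis of one run:}
For a run with anchor $z$, write $J_k:=J^{\theta_k}$. Its \emph{score} and \emph{deficit} after $n$ iterations are
\[
S_n:=\min_{\lambda\in\{0,\Lambda\}}\sum_{k<n}\cL_z(J_k,\lambda),\qquad\cD_n:=nf^*-S_n .
\]
The deficit controls both errors, even if \eqref{e:goal} has a duality gap.

\begin{lemma}[\textbf{Deficit}]\label{l:def}
For every run and every $n\ge1$,
\[
\sum_{k<n}\big(f^*-f(J_k)\big)\le\cD_n,\qquad-\sum_{k<n}g(J_k)\le\frac{2\cD_n}\Lambda,\qquad0\le f^*-V(z)\le\frac{\cD_n}n .
\]
\end{lemma}

\begin{lemma}[\textbf{Anchored run}]\label{l:run}
Under \eqref{e:adm}, the following holds with probability at least $1-1/T$. For every cell, with level $j$ and center $z$, and every $n$ that its run reaches,
\[
|\hat S_n-S_n|\le\Delta_j,\qquad\cD_n\le n\big(\tfrac12\|z-z^*\|^2+\sqrt{\epsb}\big)+\Delta_j .
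\]
\end{lemma}

\paragraph{Step 3. Analysis of the search:}
Lemma~\ref{l:run} gives no useful bound on a run whose anchor is far from $z^*$. The index \eqref{e:index} pauses such a run before its deficit becomes large.

\begin{lemma}[\textbf{Total deficit}]\label{l:search}
On the event of Lemma~\ref{l:run}, the final deficits of all runs sum to at most $T\cE$.
\end{lemma}

Lemmas~\ref{l:def} and~\ref{l:search} give \eqref{e:main}.

\paragraph{Step 4. Near-optimal cells under a random tilt:}
Near-optimal anchors depend almost monotonically on the tilt. This bounds their expected number, independently of the level and of the shape of $\cK$.

\begin{lemma}[\textbf{Smoothed count}]\label{l:count}
In the setting of Theorem~\ref{t:main}(b), $\bE_\xi\,\cN_j\le(576(p+1)Z/\sigma)^{p/2}$ for every $j$.
\end{lemma}

Parts (a)--(c) then follow by summing geometric series (Appendix~\ref{app:main}).

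\section{Conclusions}

Global convergence of primal-dual policy gradient methods does not require concave scalarizations. With $p$ non-concave directions, the optimal worst-case rate is $T^{-2/(p+4)}$ up to logarithms, and almost every linear perturbation restores $\tO(1/\sqrt T)$. Our hard instances have a policy error that is an arbitrarily small fraction of the gap but is not zero. We leave open whether a better worst-case exponent is possible when $\epsb=0$ exactly.

\appendix

\section{Pseudocode}\label{app:code}

\begin{algorithm}[H]
\caption{Anchored primal-dual NPG}
\KwIn{$T,H,m,\Gamma$; $f,g,\Lambda,B,Z$; $R,G_1,\theta_0$ and the exploratory policies}
Activate $\cZ$ at level $0$, with $(\theta,\lambda,n)=(\theta_0,0,0)$\;
\For{$t=1,\dots,T$}{
Select an active cell of largest index \eqref{e:index}. Let $j$ be its level and $\theta^{(t)}$ its current parameter\;
Compute $(\hat u,\hat f,\hat g)$ by projecting \eqref{e:mlmc}, with $h=H$ and $K=K_j$\;
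Compute $w$ by $m$ steps of \eqref{e:sgd}, with $u=\hat u$\;
Update the cell's $(\theta,\lambda)$ by \eqref{e:update}, increase its $n$, and recompute its index\;
\If{$n=K_j$}{Replace the cell by its $2^p$ children, each with $(\theta,\lambda,n)=(\theta_0,0,0)$\;}
}
\end{algorithm}

A cell of level $j\ge1$ is active only after its parent has made $K_j/16$ iterations. Since $K_0=\Gamma^2\le T$, every cell that is used has $K_j\le16T$. Condition \eqref{e:adm} also gives $m\le T$ and $H\ge\tmix$.

\section{Proofs of Lemmas~\ref{l:mlmc} and~\ref{l:npg}: Analysis of the estimators}

We use the mixing bound of Lemma~\ref{l:facts} and the identity $\sum_{i\ge0}2^{-\lfloor i/\tmix\rfloor}=2\tmix$.

\begin{proof}[Proof of Lemma~\ref{l:mlmc}]
For $t<t'$, conditioning on the history up to $s_{t+1}$ gives
\[
|\bE\ip{x_t-J^\theta}{x_{t'}-J^\theta}|\le4R^2\,2^{-\lfloor(t'-t-1)/\tmix\rfloor}.
\]
Summing over pairs yields $\bE\|\bar x_i-J^\theta\|^2\le20R^2\tmix/(hi)$. The map $\varphi$ is bounded by $C$ and is $C$-Lipschitz on the convex set $\cX$, so
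\[
\bE\|\varphi(\bar x_i)-\varphi(J^\theta)\|^2\le C\tmix/(hi).
\]
We may regard the samples as a prefix of an infinite trajectory that is independent of $Q$. With $q_*:=\lfloor\log_2K\rfloor$, the expectation of \eqref{e:mlmc} telescopes to $\bE\varphi(\bar x_{2^{q_*}})$. Hence $\|\bE X-\varphi(J^\theta)\|\le C\sqrt{\tmix/(hK)}$. Also,
\[
\bE\|X\|^2\le C+2\sum_{q=1}^{q_*}2^q\,\bE\|\varphi(\bar x_{2^q})-\varphi(\bar x_{2^{q-1}})\|^2\le C(1+q_*\tmix/h).
\]
The projection does not increase the norm, and it moves $X$ by at most $\|X\|\one\{\|X\|>\sqrt K\}\le\|X\|^2/\sqrt K$. The three bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:npg}]
Let $w^+$ be the result of one step \eqref{e:sgd}, and put $r=\psi^\top w$. Since $\|\psi\|\le G_1$,
\[
\|w^+\|^2\le\|w\|^2+G_1^{-2}\big[(r-Y)^2-2r(r-Y)\big]=\|w\|^2+G_1^{-2}(Y^2-r^2).
\]
As $|Y|\le2RH\|u\|$, every iterate has norm at most $\omega\|u\|$.

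In the series that defines $A^\theta_u$, term $0$ is at most $2R\|u\|$ in absolute value. Term $t\ge1$ is at most $4R\|u\|2^{-\lfloor(t-1)/\tmix\rfloor}$. Thus $|A_u^\theta|\le10R\tmix\|u\|$. The least-squares solution $w_u^\theta$ lies in the range of $\Sigma_\theta$ and satisfies $\Sigma_\theta w_u^\theta=\bE[\psi_\theta A_u^\theta]$. Therefore
\[
\mu\|w_u^\theta\|^2\le(w_u^\theta)^\top\Sigma_\theta w_u^\theta\le\bE(A^\theta_u)^2 .
\]
With $m\ge G_1^2/\mu$ and $H\ge\tmix$, this gives $\|w_u^\theta\|\le5\omega\|u\|$.

By \eqref{e:adm}, $2^{-\lfloor(H-1)/\tmix\rfloor}\le T^{-2}$. Given the past and $(s,a)$, the mean of $Y$ is the sum of the first $H$ terms of the series. It is therefore within $8R\tmix\|u\|T^{-2}$ of $A^\theta_u(s,a)$. Given the past, the law of $s$ is within $T^{-2}$ of $d^\theta$ in total variation, and $\|w^+-w\|\le2\omega\|u\|$. We replace the law of $s$ by $d^\theta$, and then the truncated series by $A_u^\theta$. Each replacement costs at most $4\omega\|u\|T^{-2}$, so
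\[
\bE[w^+\mid\text{past}]-w^\theta_u=(I-G_1^{-2}\Sigma_\theta)(w-w^\theta_u)+e,\qquad\|e\|\le8\omega\|u\|T^{-2}.
\]
The matrix $I-G_1^{-2}\Sigma_\theta$ has norm at most $1$ and contracts the range of $\Sigma_\theta$ by the factor $1-\mu/G_1^2$. The initial error $-w_u^\theta$ lies in that range. After $m$ steps, the bias is at most $5\omega\|u\|e^{-\ell}+8m\omega\|u\|T^{-2}\le13\omega\|u\|/T$.
\end{proof}

\section{Proofs of Lemmas~\ref{l:def} and~\ref{l:run}: Analysis of one run}

\begin{proof}[Proof of Lemma~\ref{l:def}]
Let $\bar f$, $\bar g$ and $\bar J\in\cK$ be the averages over $k<n$ of $\cL_z(J_k,0)$, $g(J_k)$ and $J_k$. Then
\[
\cD_n/n=f^*-\bar f+\Lambda[-\bar g]_+ .
\]
The first claim follows from $\cL_z(\cdot,0)\le f$. By concavity of $\cL_z(\cdot,\lambda)$,
\[
\bar f+\lambda\bar g\le\cL_z(\bar J,\lambda)\le f(\bar J)+\lambda g(\bar J)\qquad(0\le\lambda\le\Lambda).
\]
Minimizing the first inequality over $[0,\Lambda]$ gives $S_n/n\le V(z)$. With \eqref{e:V}, this is the third claim. Minimizing the outer terms over $[0,\Lambda/2]$ and using Assumption~\ref{a:pen} gives $\bar f-\frac\Lambda2[-\bar g]_+\le f^*$. Hence $\cD_n/n\ge\frac\Lambda2[-\bar g]_+$, which is the second claim.
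\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:run}]
At most $T$ runs ever start. Fix one by its position in the starting order, and condition on the history up to its start. This fixes $z$, $j$ and $K=K_j$. Let $\bE_k$ denote conditioning on the entire history before iteration $k$ of this run. Put
\[
u_k:=\nabla_x\cL_z(J_k,\lambda_k),\qquad w_k^*:=w^{\theta_k}_{u_k},\qquad v_k:=\bE_{\nu^*}\psi_{\theta_k}=-\nabla\Phi(\theta_k).
\]
For $\lambda\in\{0,\Lambda\}$, define the five error sequences
\begin{align*}
\zeta_k&:=\ip{v_k}{w_k^*-w_k}+\tfrac12G_2\alpha\|w_k\|^2,\\
\zeta'_k(\lambda)&:=(\lambda_k-\lambda)\big(g(J_k)-\hat g_k\big)+\tfrac12\beta\hat g_k^2,\\
\zeta''_k(\lambda)&:=\hat f_k+\lambda\hat g_k-\cL_z(J_k,\lambda).
\end{align*}

\emph{Pathwise bound.} Concavity, the performance difference identity and Assumption~\ref{a:bias} give
\[
\cL_z(J^*,\lambda_k)-\cL_z(J_k,\lambda_k)\le\ip{u_k}{J^*-J_k}=\bE_{\nu^*}A^{\theta_k}_{u_k}\le\ip{v_k}{w_k^*}+\sqrt{\epsb}.
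\]
Since $\Phi$ is $G_2$-smooth, $\ip{v_k}{w_k^*}\le(\Phi(\theta_k)-\Phi(\theta_{k+1}))/\alpha+\zeta_k$. Since the dual projection is non-expansive,
\[
\cL_z(J_k,\lambda_k)-\cL_z(J_k,\lambda)=(\lambda_k-\lambda)g(J_k)\le\frac{(\lambda_k-\lambda)^2-(\lambda_{k+1}-\lambda)^2}{2\beta}+\zeta'_k(\lambda).
\]
Feasibility gives $\cL_z(J^*,\lambda_k)\ge f^*-\frac12\|z-z^*\|^2$. Adding these inequalities and summing over $k<n$, we obtain
\begin{equation}\label{e:path}
\cD_n\le n\big(\tfrac12\|z-z^*\|^2+\sqrt{\epsb}\big)+\Big(\omega\Phi(\theta_0)+\frac{\Lambda^2}2\Big)\sqrt K+\max_{\lambda\in\{0,\Lambda\}}\sum_{k<n}\big(\zeta_k+\zeta'_k(\lambda)\big).
\end{equation}
We also have $|\hat S_n-S_n|\le\max_\lambda|\sum_{k<n}\zeta''_k(\lambda)|$.

\emph{Concentration.} We claim that each of the five sequences, denoted $e_k$, satisfies
\begin{equation}\label{e:three}
|e_k|\le\Upsilon\sqrt K,\qquad|\bE_ke_k|\le\Upsilon/\sqrt K,\qquad\bE_ke_k^2\le\Upsilon^2,\qquad\text{where }\Upsilon:=CH\sqrt m\,\ell .
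\end{equation}
Lemma~\ref{l:mlmc} applies with $v\le C\ell$, because $H\ge\tmix$ and $K\le16T$. This covers the terms that are affine in $\hat f_k$ and $\hat g_k$. Next, apply Lemma~\ref{l:npg} conditionally on the history up to the end of the MLMC call. It gives $\|w_k\|\le\omega\|\hat u_k\|$ and $\|w_k^*\|\le C\omega$. By linearity of $u\mapsto w_u^\theta$, it also gives
\[
\|\bE_kw_k-w_k^*\|\le\frac{13\omega}T\,\bE_k\|\hat u_k\|+5\omega\|\bE_k\hat u_k-u_k\|\le\frac{C\omega\ell}{\sqrt K}.
\]
Since $\|v_k\|\le G_1$, this covers the inner product in $\zeta_k$. For the quadratic term,
\[
\alpha\|w_k\|^2\le\omega\|\hat u_k\|^2/\sqrt K\le\omega\|\hat u_k\|.
\]
The middle expression bounds its mean, and the last bounds its size and second moment. The term $\beta\hat g_k^2$ is treated in the same way. This proves \eqref{e:three}.

Consider the process in global time that increases by $e_k-\bE_ke_k$ when the run makes iteration $k$, and is constant in other rounds. The cell selected in a round is determined by the past, so this is a martingale. Its increments are at most $2\Upsilon\sqrt K$ in size, and its total conditional variance is at most $\Upsilon^2K$. By Lemma~\ref{l:freedman}, its absolute value ever exceeds $12\ell\,\Upsilon\sqrt K$ with probability at most $2e^{-6\ell}\le2T^{-8}$. A union bound over five sequences and $T$ runs has total probability $10T^{-7}\le1/T$. Outside this event, all partial sums of the $e_k$ are at most $13\ell\,\Upsilon\sqrt K$ in absolute value. The error terms in \eqref{e:path} and in $|\hat S_n-S_n|$ are then at most $CH\sqrt m\,\ell^2\sqrt K$. This is at most $\Gamma\sqrt K=\Delta_j$ once $C_0\ge C$.
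\end{proof}

\section{Proof of Lemma~\ref{l:search}: Analysis of the search}

The active cells always cover $\cZ$, so one of them contains $z^*$. If it has made $n\ge1$ iterations, Lemma~\ref{l:run} shows that its index is at least
\[
\frac{S_n+\Delta_j}n+\frac{\varepsilon_j}2\ge f^*-\sqrt{\epsb}.
\]
For $n=0$ its index is infinite. Hence every selected cell has index at least $f^*-\sqrt{\epsb}$.

Suppose that a level-$j$ cell is selected after it has made $n$ iterations. Since $\hat S_n\le S_n+\Delta_j$, the bound on its index gives
\[
\cD_n\le n\big(\sqrt{\epsb}+\varepsilon_j/2\big)+3\Delta_j ,
\]
which also holds for $n=0$. One further iteration adds at most $|f^*|+\sup|\cL_z|$ to the deficit. This is at most $\Gamma\le\Delta_j$ for large enough $C_0$. By \eqref{e:scales}, $\Delta_j\le\varepsilon_jK_j$. So at all times, every level-$j$ run satisfies
\begin{equation}\label{e:node}
\cD_n\le n\sqrt{\epsb}+5\varepsilon_jK_j .
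\end{equation}

Let $c_j$ be the number of complete cells of level $j$, so that $\sum_jc_jK_j\le T$. Exactly $2^pc_j$ cells of level $j+1$ are created, and $\varepsilon_{j+1}K_{j+1}=4\varepsilon_jK_j$. Summing \eqref{e:node} over all cells bounds the total deficit by
\begin{equation}\label{e:total}
T\sqrt{\epsb}+5\varepsilon_0\Gamma^2+20\cdot2^p\sum_{j\ge0}c_jK_j\varepsilon_j .
\end{equation}
The levels with $\varepsilon_j<\sqrt{\epsb}$ contribute at most $T\sqrt{\epsb}$ to the last sum. At any other level, \eqref{e:node} and Lemma~\ref{l:def} show that the center of a complete cell has $f^*-V(z)\le6\varepsilon_j$. Thus $c_j\le\cN_j$, and
\[
c_jK_j\varepsilon_j\le\varepsilon_j\min\{T,\cN_jK_j\}=T\varepsilon_0\min\{4^{-j},4^j\cN_j\Gamma^2/T\}.
\]
Finally, the term $j=0$ shows that $\Gamma^2/T\le\cR(\Gamma^2/T)$. Hence \eqref{e:total} is at most $T\cE$. \qed

\section{Proof of Lemma~\ref{l:count}: Analysis of a random tilt}

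Fix $j$, and write $\varepsilon=\varepsilon_j$ and $\Psi:=f-\Lambda[-g]_+$. By Assumption~\ref{a:pen}, the optimal value of the tilted problem is
\[
f_\xi^*=\max_{x\in\cK}\big[\Psi(x)+\ip\xi{Bx}\big].
\]
For a level-$j$ center $z$, let $\Xi_z\subseteq[-\sigma,\sigma]^p$ be the closed set of tilts for which $z$ is counted in $\cN_j$. If $\xi\in\Xi_z$, then some $x\in\cK$, with $y:=Bx$, satisfies
\[
\Psi(x)+\ip\xi y\ge f_\xi^*-6\varepsilon,\qquad\|y-z\|^2\le12\varepsilon .
\]
Take $\xi'\in\Xi_{z'}$, with corresponding $x'$ and $y'$. We have $f^*_\xi\ge\Psi(x')+\ip\xi{y'}$ and $f^*_{\xi'}\ge\Psi(x)+\ip{\xi'}y$. Adding the two near-optimality inequalities therefore gives
\[
\ip{\xi-\xi'}{y-y'}\ge-12\varepsilon .
\]

Put $t:=\sigma/Z\le1$. We show that the translated sets $\Xi_z+tz$ have bounded overlap. If $\xi+tz=\xi'+tz'$, the last display becomes $\ip{z-z'}{y-y'}\le12\varepsilon/t$. Then
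\[
\|z-z'\|^2\le12\varepsilon/t+2\sqrt{12\varepsilon}\,\|z-z'\|,
\]
so $\|z-z'\|\le3\sqrt{12\varepsilon/t}\le11\sqrt{\varepsilon/t}$. The centers form a grid of spacing $2\sqrt{\varepsilon/(p+1)}$. A point thus lies in at most
\[
\big(1+11\sqrt{(p+1)/t}\big)^p\le\big(144(p+1)/t\big)^{p/2}
\]
of the translated sets. All of these sets lie in $[-2\sigma,2\sigma]^p$. Therefore
\[
\bE_\xi\,\cN_j=(2\sigma)^{-p}\sum_z\mathrm{vol}(\Xi_z+tz)\le2^p\big(144(p+1)/t\big)^{p/2},
\]
which is the stated bound. \qed

\section{Proofs of Theorem~\ref{t:main} and Corollary~\ref{c:free}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{t:main}]
A round uses at most $H(1+\log_2(16T))+2Hm=\cO(Hm)$ transitions in expectation. Each round belongs to exactly one run. Summing Lemma~\ref{l:def} over the runs and applying Lemma~\ref{l:search} therefore gives \eqref{e:main}.

For $q\ge0$ and $y>0$, put $r:=y^{2/(q+4)}$. Then
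\begin{equation}\label{e:geo}
\sum_{j\ge0}\min\{4^{-j},2^{(q+2)j}y\}\le3r .
\end{equation}
Indeed, the indices with $4^{-j}\le r$ contribute at most $4r/3$. At the remaining indices, the second entries are below $r$ and grow with ratio at least $4$, so they also contribute at most $4r/3$.

Part (a) is \eqref{e:geo} with $q=p$. For (b), move the expectation inside each minimum by Jensen's inequality, and apply Lemma~\ref{l:count} and \eqref{e:geo} with $q=0$. For (c), Lemma~\ref{l:count} shows that $c_1(\xi):=\sum_j\cN_j/(j+1)^2$ has finite mean, so it is finite almost everywhere. The terms of $\cR_\xi$ with $j>\ell$ sum to $\cO(T^{-2})$. For $j\le\ell$ we have $\cN_j\le c_1(\xi)(\ell+1)^2$, and \eqref{e:geo} with $q=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:free}]
For every triple $(H,m,\Gamma)$ of powers of two with $\Gamma^2Hm\le\bar T$, run the algorithm for $T=\lfloor\bar T/(Hm)\rfloor$ rounds. There are $\cO(\log^3\bar T)$ triples. From each execution, draw one run as a candidate, with probability proportional to its length $n$. Estimate its value $S_n/n$ by making $\bar T$ fresh MLMC calls with $h=1$ and $K=\bar T$, each at a uniformly drawn iterate of the run, and taking the smaller of the averages of $\hat f$ and $\hat f+\Lambda\hat g$. Return the candidate with the largest estimate. The expected cost is $\tO(\bar T)$.

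By Lemma~\ref{l:mlmc} and orthogonality of martingale increments, each estimate has mean absolute error $\tO(\tmix/\sqrt{\bar T})$. The same holds for the largest error, since the number of candidates is polylogarithmic. Up to this term, the expected value of $\cD_n/n$ for the returned run is at most that of the candidate from any fixed triple.

Take the smallest triple of powers of two that meets the lower bounds in \eqref{e:adm} with $\ell=\log_2(2\bar T)$, and let $y:=2\Gamma^2Hm/\bar T=\tO(\tmix^3\mu^{-2}/\bar T)$. If $y>1$, then $\cR(y)\ge1$, and the bound $\cD_n/n\le C$ suffices. Otherwise this triple is executed, it is admissible, and $\Gamma^2/T\le y$. Given the execution, the mean of $\cD_n/n$ for its candidate equals the total deficit divided by $T$. By Lemma~\ref{l:search}, its expectation is at most $\cE+C/T$, and $1/T\le\cR(y)$. Lemma~\ref{l:def} gives both claims.
\end{proof}

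\section{Proof of Theorem~\ref{t:lower}}

We hide a small bonus among many actions of almost equal utility. Most of the work is to keep the policy error far below the bonus at \emph{every} parameter. Auxiliary actions ensure that a log-linear policy can favor only one candidate action at a time.

\paragraph{Parameters.}
Set
\[
\gamma:=\frac\eta{100},\quad\sigma_0:=\frac\gamma{512p^2},\quad q:=\Big\lfloor\sqrt{\frac\gamma{8p^2\sigma}}\Big\rfloor\ge8,\quad n:=q^p,\quad\epsilon:=\frac14\sqrt{\frac nT},\quad\rho^2:=\frac{16p\epsilon}\gamma .
\]
We have $(\gamma/(32p^2\sigma))^{p/2}\le n\le\sigma^{-p/2}$ and $\sigma\ge T^{-2/(p+4)}$. With $c:=\frac1{16}(\gamma/(32p^2))^{p/4}$, it follows that
\begin{equation}\label{e:lbpar}
c\,\sigma^{-p/4}T^{-1/2}\le\epsilon/4,\qquad\epsilon\le\sigma/4,\qquad q^2\rho^2\le2\epsilon/(p\sigma)\le1 .
\end{equation}
Write $x=(x_0,y)\in\cX:=[-1,1]^{1+p}$, and take $Bx=y$, $Z=\Lambda=1$, and
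\[
f(x):=x_0+\Big(\frac1{4p}-\sigma\Big)\|y\|^2 .
\]
The coefficient of $\|y\|^2$ lies in $[\frac1{8p},\frac1{4p}]$. So $f$ is convex and satisfies Definition~\ref{d:rank}. Assumptions~\ref{a:smooth} and~\ref{a:pen} are immediate.

\paragraph{Actions and features.}
Choose unit vectors $\chi_1,\dots,\chi_n\in\bR^{d'}$ with $|\ip{\chi_i}{\chi_j}|\le\gamma$ for $i\ne j$. Normalized random sign vectors achieve this with $d'=\cO(\gamma^{-2}\log n)$, by Hoeffding's inequality. Let $d:=1+p+d'$ and $W:=\sqrt{p+1}/\gamma$. There are three kinds of action, each with a feature $\phi(a)\in\bR^d$.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item A \emph{site} is a point $y\in\rho\mathbb Z^p\cap[-1,1]^p$. Its \emph{color} $i(y)\in[n]$ is the residue of $y/\rho$ modulo $q$. Its feature is $\phi(y):=\big(\frac12-\frac{\|y\|^2}{4p},\,y,\,W\chi_{i(y)}\big)$.
\item There are $2d$ \emph{probes}, whose features are $\pm\frac18$ times the standard basis vectors.
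\item For each site $y$ and each other site or probe $o$, there is a \emph{decoy} $(y,o)$ with feature $(1-\gamma)\phi(y)+\gamma\phi(o)$.
\end{itemize}
All features have norm at most $(1+\gamma)W$, and $|\cA|$ is polynomial in $T$.

\paragraph{The MDPs and the policy class.}
For $j\in\{0,1,\dots,n\}$, call a site \emph{wrong} in $\cM_j$ if its color is not $j$. In the auxiliary MDP $\cM_0$, all sites are wrong. Let $\bar x(a)=(\bar x_0(a),\bar y(a))$ consist of the first $1+p$ coordinates of $\phi(a)$, except that $\bar x_0(a)$ is lowered by $\epsilon$ when $a$ is a wrong site. The states are $\pm1$. Action $a$ in state $s$ emits the signal $(s,\bar y(a))$, and the next state has mean $\bar x_0(a)\in[-\frac12,\frac12]$. Assumption~\ref{a:erg} holds, and by stationarity
\begin{equation}\label{e:lbJ}
J^\pi=\bE_{\nu^\pi}\,\bar x(a).
\end{equation}

Let $\mu:=1/(64d)$, and define $\kappa=\cO(\log T)$ by $|\cA|e^{-\kappa/2}=\gamma/(1+4W^2/\mu)$. Take $\theta_0=0$ and
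\[
\pi_\theta(a|s)\propto\exp\big(\ip\theta{\phi(a)}-\kappa\one\{a\text{ is a site}\}\big).
\]
Let $\pex$ be uniform on the probes. These policies ignore the state, so $\tmix=1$. With $\bar\phi:=\bE_{\pi_\theta}\phi$, we have
\[
\psi_\theta=\phi-\bar\phi,\qquad\Sigma_\theta=\mu I+\bar\phi\bar\phi^\top .
\]
Assumptions~\ref{a:score} and~\ref{a:cond} hold with $G_1=4W$ and $G_2=4W^2$, and $\Phi(\theta_0)\le\kappa+\ln|\cA|$.

\paragraph{Optimal actions.}
Fix $j\ge1$ and $\xi\in[-\sigma,\sigma]^p$. Let $y_\xi:=\xi/(2\sigma)\in[-\frac12,\frac12]^p$ and $F:=\frac12+\sigma\|y_\xi\|^2$. Call $f_\xi(\bar x(a))$ the \emph{value} of $a$. Before any lowering, a site $y$ has value $F-\sigma\|y-y_\xi\|^2$. Some site of color $j$ is within $q\rho/2$ of $y_\xi$ in every coordinate. By \eqref{e:lbpar}, its value is at least $F-\epsilon/2$.

Every action other than a site of color $j$ has value at most $F-\epsilon$:
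\begin{itemize}[leftmargin=*,itemsep=0pt]
\item A wrong site has been lowered by $\epsilon$.
\item A decoy between two sites has value at most $F-\gamma(1-\gamma)\rho^2/(8p)\le F-\epsilon$, by the curvature of $f$.
\item A probe has value at most $1/8$. By convexity, a decoy involving a probe has value at most $F-3\gamma/8\le F-\epsilon$.
\end{itemize}
By \eqref{e:lbJ} and convexity, $f_\xi(J^\pi)$ is at most the mean value of the action played. Hence we may take $\pi^*$ to play a single site $a^*$ of color $j$, and every stationary $\pi$ satisfies
\begin{equation}\label{e:lbgap}
f_\xi^*-f_\xi(J^\pi)\ge\frac\epsilon2\Big(1-\max_s\pi(\text{sites of color }j\mid s)\Big).
\end{equation}

\paragraph{The policy error.}
Fix $\theta$, and let $\varpi$ be the probability that $\pi_\theta$ plays a wrong site. Every $u$ in Assumption~\ref{a:bias} has first coordinate $1$. Let $\tilde u:=(u,0)\in\bR^d$. Only the terms $t=0,1$ of the advantage series can be nonzero, and they give
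\[
A_u^\theta(s,a)=\ip u{\bar x(a)-J^\theta}=\ip{\tilde u}{\psi_\theta(s,a)}+\epsilon\varpi-\epsilon\one\{a\text{ is a wrong site}\}.
\]
The indicator vanishes on the probes, and their features have mean zero. So $w_u^\theta=\tilde u-\epsilon\varpi\bar\phi/(\mu+\|\bar\phi\|^2)$, and in both states
\begin{equation}\label{e:res}
A^\theta_u(s,a^*)-\psi_\theta(s,a^*)^\top w_u^\theta=\epsilon\varpi\,\frac{\mu+\ip{\bar\phi}{\phi(a^*)}}{\mu+\|\bar\phi\|^2}.
\end{equation}

\emph{Case 1: every wrong site has probability at most $e^{-\kappa/2}$.} The fraction in \eqref{e:res} is at most $1+4W^2/\mu$ in absolute value. By the choice of $\kappa$, the residual is at most $\gamma\epsilon$ in absolute value.

\emph{Case 2: some wrong site $y$ has probability greater than $e^{-\kappa/2}$.} Put $t_o:=\ip\theta{\phi(o)}$. For every other site or probe $o$, comparison with the decoy $(y,o)$ gives
\[
e^{-\kappa/2}<\frac{\pi_\theta(y)}{\pi_\theta((y,o))}=e^{-\kappa+\gamma(t_y-t_o)}.
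\]
Hence $\Delta:=\min_{o\ne y}(t_y-t_o)\ge\kappa$. Call $y$ and the decoys $(y,o)$ the \emph{cluster} of $y$. One of these decoys has logit $t_y-\gamma\Delta$, while every action outside the cluster has logit at most $t_y-(1-\gamma)\Delta$. The total probability outside the cluster is therefore at most $|\cA|e^{-(1-2\gamma)\Delta}\le|\cA|e^{-\kappa/2}\le\gamma$.

Regard each $\chi_i$ as a vector in $\bR^d$ whose first $1+p$ coordinates are zero. The vector $\phi(a)/W$ is within $4\gamma$ of $\chi_{i(y)}$ for $a$ in the cluster, and within $3$ of it for every $a$. So $\|\bar\phi/W-\chi_{i(y)}\|\le7\gamma$. Also $\|\phi(a^*)/W-\chi_j\|\le\gamma$ and $i(y)\ne j$. Consequently,
\[
|\ip{\bar\phi}{\phi(a^*)}|\le10\gamma W^2,\qquad\|\bar\phi\|^2\ge W^2/2,\qquad\mu\le\gamma W^2 .
\]
The residual \eqref{e:res} is then at most $22\gamma\epsilon$ in absolute value.

Part (i) follows with $\sqrt{\epsb}:=22\gamma\epsilon\le\eta\epsilon/4$.

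\paragraph{The information bound.}
Let $X_j\in[0,1]$ be the average over the returned list of $\max_s\pi(\text{sites of color }j\mid s)$. Since there are two states, $\sum_jX_j\le2$. Let $T_j$ be the number of plays of sites of color $j$, so that $\sum_j\bE_0T_j\le T$.

The next state depends only on the action, so the interaction is that of a bandit with binary observations. The models $\cM_0$ and $\cM_j$ differ only at sites of color $j$. There, the probability of state $+1$ lies in $[\frac58,\frac34]$ under $\cM_j$ and is smaller by $\epsilon/2$ under $\cM_0$. Each such play has divergence at most $(\epsilon/2)^2/(3/16)\le2\epsilon^2$. By Lemma~\ref{l:com} and Jensen's inequality,
\[
\frac1n\sum_{j=1}^n\bE_jX_j\le\frac1n\sum_{j=1}^n\Big(\bE_0X_j+\epsilon\sqrt{\bE_0T_j}\Big)\le\frac2n+\epsilon\sqrt{\frac Tn}\le\frac12 .
\]
By \eqref{e:lbgap}, the expected average gap is at least $\epsilon/4$. Together with \eqref{e:lbpar} and the value of $\epsb$, this proves (ii). \qed

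\section{Technical lemmas}

\begin{lemma}[Standard facts]\label{l:facts}
Under Assumption~\ref{a:erg}:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The laws $\nu^\pi$ form a polytope \cite[Chapter 8]{puterman}, so $\cK$ is compact and convex.
\item $\|P_\theta^t(s,\cdot)-d^\theta\|_{\mathrm{TV}}\le2^{-\lfloor t/\tmix\rfloor}$ for all $s$, $t$ and $\theta$ \cite[Section 4.5]{lp}.
\item (Performance difference.) $\ip u{J^\pi-J^\theta}=\bE_{\nu^\pi}A_u^\theta$ for every stationary $\pi$.
\end{enumerate}
\end{lemma}
For (iii), write $A_u^\theta(s,a)=\ip u{x(s,a)-J^\theta}+\bE[b(s')\mid s,a]-b(s)$, where $b$ is the differential value function of $\pi_\theta$. Under $\nu^\pi$, the states $s$ and $s'$ have the same law.

\begin{lemma}[Freedman \cite{freedman}]\label{l:freedman}
Let $(M_t)$ be a martingale with $M_0=0$, increments at most $b$ in absolute value, and total conditional variance at most $v$. Then, for $y>0$,
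\[
\bP\Big(\sup_t|M_t|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2v+2by/3}\Big).
\]
\end{lemma}

\begin{lemma}[{\cite[Lemma 1]{kcg}} with Pinsker's inequality]\label{l:com}
Consider two bandit models with mutually absolutely continuous arm laws $P_a$ and $P'_a$, and an algorithm that stops almost surely. Let $T_a$ be its number of plays of arm $a$. For every $[0,1]$-valued function $X$ of its stopped history and internal randomness,
\[
\bE'X-\bE X\le\Big(\frac12\sum_a\bE[T_a]\,\KL(P_a\|P'_a)\Big)^{1/2}.
\]
\end{lemma}

\end{document}
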